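\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rsel}{\mathcal R_{\rm sel}}
\newcommand{\Rpen}{\mathcal R_{\rm pen}}
\newcommand{\Rcvx}{\mathcal R_{\rm cvx}}

\begin{document}
\title{Can a good interpolator be read off the set of empirical risk minimisers? A classification for the ridge function model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the overparametrised ridge function model, the empirical risk minimisers form an affine subspace that passes close to the true parameter. Its point of least Euclidean norm can nevertheless be inconsistent when the link is non-linear. We ask whether any other penalty, or any rule that sees only this subspace, can do better. For bi-Lipschitz links and designs with independent subGaussian coordinates, the answer is decided by the symmetries of the design. With $n$ observations and $p$ features, of which $k$ are relevant, the optimal risk $k/n+n/p$ can be reached exactly for the linear links if the design is Gaussian, exactly for the odd links if it is symmetric and not Gaussian, and for all links if it is asymmetric. Whenever it can be reached, it is reached by minimising a fixed Lipschitz penalty over the interpolators. On the other hand, if the link is non-linear, every convex penalty has worst-case risk bounded away from zero, for each of these designs and all $n$ and $p$. The proofs combine an independent component analysis across observations, the prescribed projection theorem of geometric measure theory, and explicit pairs of models that cannot be told apart.
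\end{abstract}

\section{Introduction}

A model with more parameters than observations can usually fit its training sample in infinitely many ways, and its performance depends on how one of these fits is chosen. In linear regression, the fit of least Euclidean norm can predict almost optimally in spite of the noise \cite{BLLT}. This benign overfitting is now known for many other norms \cite{KZSS,BS,ALSS}.

Caron and Chr\'etien \cite{CC} studied the phenomenon in the ridge function model
\begin{align}
\E[Y_i\mid X_i]=f(X_i^\top\theta^*),\qquad i=1,\ldots,n, \label{model}
\end{align}
where $\theta^*\in\R^p$ and the link $f$ is increasing. When $p>n$ and $f$ is onto, the minimisers of the empirical risk $\hat R_n(\theta)=\frac1n\sum_i\ell(Y_i-f(X_i^\top\theta))$ form the affine subspace
\begin{align}
S=\{\theta\in\R^p:\ X_i^\top\theta=f^{-1}(Y_i),\ i=1,\ldots,n\}. \label{S}
\end{align}
Their analysis has two steps. They first locate a point of $S$ at a distance of order $\sqrt{n/p}$ from $\theta^*$, by an argument that starts from $\theta^*$ itself. They then bound the prediction error of the point of least norm. The second bound does not tend to zero, and Shamir \cite{Sh} showed that this point is in general inconsistent when $f$ is non-linear: the noise is no longer centred once $f^{-1}$ has been applied.

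This leaves a question between the two steps. \emph{The set $S$ contains a good point; can such a point be found by looking at $S$ alone?} Every minimum norm or minimum penalty interpolator is a function of $S$. So are the limits of gradient descent and mirror descent, when these limits interpolate \cite{GLSS}. But $S$ does not change when its $n$ equations are mixed by an invertible matrix, so it may have lost information that the sample contained.

We answer the question for designs with independent coordinates of a common law. With the normalisation $f(0)=0$, the links for which the optimal risk can be attained are as follows.
\begin{center}
\begin{tabular}{l|ccc}
Law of the coordinates & any function of $S$ & a penalty & a convex penalty\\ \hline
Gaussian & linear & linear & linear\\
symmetric, not Gaussian & odd & odd & linear\\
not symmetric & all & all & linear
\end{tabular}
\end{center}
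Section \ref{sec:memory} describes what $S$ retains of the sample. Section \ref{sec:main} gives the finite sample bounds behind the table. The proofs are in the appendix.

\section{What the set of empirical risk minimisers retains of the sample}\label{sec:memory}

\subsection{Statistical model}

Throughout, $n\ge2$, $k\ge1$, $p\ge n+k$, and the pairs $(X_i,Y_i)$ are i.i.d.

\begin{assump}
The link and the loss satisfy the following conditions:
\begin{itemize}
\item $f(0)=0$, and $c_f(v-u)\le f(v)-f(u)\le C_f(v-u)$ for all $u\le v$, where $c_f>0$;
\item $\ell$ is non-negative, and vanishes at $0$ and nowhere else.
\end{itemize}
\end{assump}

\begin{assump}
We have $X_i=AZ_i$, where $A\in\R^{p\times p}$ is invertible. The coordinates of $Z_i$ are independent, with a common law $\mu$ which is centred, has variance one, is subGaussian and has a density.
\end{assump}

\begin{assump}\label{a3}
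Model \eqref{model} holds, and
\begin{itemize}
\item $A^\top\theta^*=(\beta^*,0)$ with $\beta^*\in\R^k$ and $\|\beta^*\|_2\le1$;
\item the last $p-k$ coordinates of $Z_i$ are independent of $(Z_{i1},\ldots,Z_{ik},Y_i)$;
\item the errors $\varepsilon_i=Y_i-\E[Y_i\mid X_i]$ have $\psi_2$-norm at most $K_\varepsilon$, where $K_\varepsilon>0$.
\end{itemize}
\end{assump}

The split into relevant and irrelevant coordinates is the junk features model of \cite{ZSS}; see also \cite{Sh,BS}. The condition on the errors is that of \cite{CC}, and it allows their law to depend on the covariates. Unlike \cite{CC}, we take independent coordinates rather than rows of fixed length.

We fix $f$, $\mu$, $A$, $K_\varepsilon$ and the dimensions, and write $\mathcal P$ for the class of laws satisfying Assumption \ref{a3}. All procedures may depend on these fixed quantities. The change of variable $\theta\mapsto A^\top\theta$ reduces every statement below to the case $A=I$.

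\medskip\noindent\textbf{Notation.} Let $Z=[D,G]$ be the matrix with rows $Z_i^\top$, where $D$ consists of the first $k$ columns. Scalar functions act entrywise, and $W=f^{-1}(Y)\in\R^n$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $s_j(\cdot)$ the $j$-th largest singular value. The positive constants $c,C,n_0$ depend only on $f$, $\mu$ and $K_\varepsilon$, and may change from line to line.

\subsection{Gaussian and non-Gaussian designs}

The next two theorems are proved in Appendix \ref{app:A}.

\begin{theo}[Gaussian design]\label{th:gauss}
Let $\mu$ be Gaussian and $f$ be non-linear. There are $\rho\ne\rho'$ in $(0,1)$ and two centred, compactly supported laws $\nu,\nu'$, all depending only on $f$ and $K_\varepsilon$, with the following property. The models
\[
Y_i=f(\rho Z_{i1})+\varepsilon_i,\quad \varepsilon_i\sim\nu,\qquad\text{and}\qquad Y_i=f(\rho' Z_{i1})+\varepsilon_i,\quad\varepsilon_i\sim\nu',
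\]
with errors independent of the design, belong to $\mathcal P$. For all $n\ge n_0$ and all $p$, the two laws of $S$ are at total variation distance at most $1/2$.
\end{theo}

\begin{theo}[Non-Gaussian design]\label{th:ica}
Let $\mu$ be non-Gaussian and $p\ge C(n+k)$. There are a random $n\times n$ matrix $\hat T$, a random signed permutation matrix $\Pi$ and an event $\mathcal E$, all determined by $G$, such that
\begin{itemize}
\item $(\hat TZ,\hat TW)$ is a measurable function of $S$, the same for all laws in $\mathcal P$;
\item $\Pi$ is a permutation matrix if $\mu$ is not symmetric;
\item $\Prob(\mathcal E)\ge1-Ce^{-n}$, and for every $x\in\R^n$,
\begin{align}
\E\big[\ind_{\mathcal E}\|(\hat T-\Pi)x\|_2^2\big]\le C\,\frac np\,\|x\|_2^2. \label{recon}
\end{align}
\end{itemize}
\end{theo}

\subsection{Discussion of the results}

\begin{itemize}
\item For a Gaussian design, $S$ reveals nothing about $(D,W)$ beyond its Gram matrix. With a non-linear link, these second moments do not determine the parameter.
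\item For any other design, \eqref{recon} applies to $W$ and to the columns of $D$, which are independent of $G$. The labels and relevant covariates can thus be recovered from $S$ with relative error $\sqrt{n/p}$. They are recovered up to their order and, if $\mu$ is symmetric, up to replacing some of the pairs $(Z_i,W_i)$ by $(-Z_i,-W_i)$.
\end{itemize}
The recovery is an independent component analysis in which the $n$ observations play the role of the sources and the irrelevant features play the role of the samples.

\section{Generalisation of interpolators chosen from the set of minimisers}\label{sec:main}

\subsection{Main result}

We measure the error of $\theta$ by
\[
\operatorname{err}(\theta)=\min\{1,\|A^\top(\theta-\theta^*)\|_2^2\}.
\]
Since $f$ is bi-Lipschitz, this is comparable to the excess prediction risk $\E[(f(X_{n+1}^\top\theta)-f(X_{n+1}^\top\theta^*))^2]$ truncated at one.

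A \emph{selection rule} is a Borel map $\sigma$ that assigns to each affine subspace of codimension $n$ one of its points. A \emph{penalty} is a continuous function $\Omega:\R^p\to\R$ that tends to $+\infty$ at infinity and does not depend on the sample. Set
\[
\Rsel=\inf_\sigma\ \sup_{\mathcal P}\ \E\operatorname{err}(\sigma(S)),\qquad
\Rpen=\inf_\Omega\ \sup_{\mathcal P}\ \E\max_{\theta\in\operatorname{argmin}_S\Omega}\operatorname{err}(\theta).
\]
Define $\Rcvx$ like $\Rpen$, with $\Omega$ restricted to be convex. Then $\Rsel\le\Rpen\le\Rcvx$.

We call $f$ \emph{compatible} with $\mu$ if at least one of the following holds:
\begin{itemize}
\item $f$ is linear;
\item $f$ is odd and $\mu$ is not Gaussian;
\item $\mu$ is not symmetric.
\end{itemize}

\begin{theo}\label{th:main}
Let $\mathcal R^*=\min\{1,\frac kn+\frac np\}$.
\begin{enumerate}
\item[(a)] If $f$ is compatible with $\mu$, then
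\[
c\,\mathcal R^*\le\Rsel\le\Rpen\le C\,\mathcal R^*,
\]
and the upper bound is attained by a Lipschitz penalty.
\item[(b)] If $f$ is not compatible with $\mu$, then $\Rsel\ge c/\log n$. This improves to $\Rsel\ge c$ if $\mu$ is Gaussian, or has bounded support, or if $\liminf_{w\to\infty}|f(w)+f(-w)|/w>0$.
\item[(c)] If $f$ is linear, then $\Rcvx\le C\,\mathcal R^*$. If $f$ is not linear, then $\Rcvx\ge c$, whatever $\mu$ is.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{cor}
Let $\mu$ be Gaussian or have bounded support. Along any sequence of dimensions, $\Rpen\to0$ if and only if $f$ is compatible with $\mu$ and $k/n+n/p\to0$. The same holds for $\Rsel$.
\end{cor}

For example, $f(u)=u+\tanh u$ admits a benign penalty for a uniform design and none for a Gaussian design. The leaky ReLU admits none for any symmetric design, and admits one for every asymmetric design. None of these benign penalties can be convex.

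\begin{rem}
By the Darmois--Skitovich theorem (see \cite{Co}), the linear maps of $\R^n$ that preserve $\mu^{\otimes n}$ are the orthogonal maps, the signed permutations or the permutations, according to the three rows of the table. Compatibility therefore says that $f$, acting entrywise on $\R^n$, commutes with every linear symmetry of a column of the design.
\end{rem}

\begin{rem}
The lower bounds in (b) are not a cost of interpolation. An interpolator that sees the sample attains $C\mathcal R^*$ for all $f$ and $\mu$: take $\hat T=\Pi=I$ in Section \ref{sec:rule}. The loss occurs in passing from the sample to $S$.
\end{rem}

\subsection{Comparison with previous results}

The closest work is that of Shamir \cite{Sh}. He shows that the minimum Euclidean norm interpolator is generally inconsistent for a non-linear link, and observes that an interpolator cannot know which of several learning problems it is solving. Theorem \ref{th:main} extends this failure from one norm to all convex penalties. For Gaussian designs it extends it to all selection rules, even with bounded errors independent of the covariates. It also shows that the failure is not universal, and identifies the cases in which it can be avoided.

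The results for general norms in \cite{KZSS,BS,ALSS} concern the linear model. Barzilai and Shamir \cite{BS} give a Rademacher design for which the $\ell_1$-norm fails although it succeeds for Gaussian data. Theorem \ref{th:main} gives a separation in the opposite direction, over all penalties at once: the Gaussian design is the least favourable one. A gap between convex penalties and general estimators is known in high-dimensional linear regression \cite{CM}. There it comes from the prior on the coefficients, whereas here it comes from the link and is present for $k=1$.

Several ingredients are not new. The lower bound $n/p$ for interpolators is as in \cite{MVSS}, and the linear case of (c) is essentially known \cite{BLLT,ZSS}. The identifiability behind Theorem \ref{th:ica} is due to Comon \cite{Co}, and its proof uses one FastICA step \cite{Hy}. Auddy and Yuan \cite{AY} obtain the corresponding rate for each unmixing direction when the excess kurtosis is non-zero. We give a proof because we need \eqref{recon}, for every non-Gaussian law. The passage from selection rules to penalties rests on a theorem of Davies and Falconer \cite{Da,Fa1,Fa2}.

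\section{Conclusion and perspectives}

In the ridge function model, the set of empirical risk minimisers contains a good predictor when $p\gg n$. Whether this predictor can be found from the set at the optimal rate depends on whether the link commutes with the symmetries of the design. Convex penalties find it only for linear links.

Our non-convex penalties are an existence result. They depend on the law of the design, and we do not claim that they can be minimised efficiently. The computational barrier in \cite{AY} suggests that the range $n\ll p\ll n^2$ may be hard. For non-Gaussian designs, our lower bounds use errors whose law depends on the covariates, and we have not determined what happens when the errors are required to be independent. Nor do we identify the exact order of $\Rsel$ in the cases of (b) where the logarithm remains.

\begin{thebibliography}{99}\small
\bibitem{ALSS} R. Adamczak, G. Lecu\'e, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
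\bibitem{AY} A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
\bibitem{BC} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2016.
\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{BS} D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem{CC} E. Caron and S. Chr\'etien. A finite sample analysis of generalisation for minimum norm interpolators in the ridge function model with random design. arXiv preprint, first posted July 2020.
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
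\bibitem{Co} P. Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.
\bibitem{Da} R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. \emph{Proc. Cambridge Philos. Soc.}, 48, 1952.
\bibitem{Fa1} K. Falconer. Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.}, 53, 1986.
\bibitem{Fa2} K. Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Wiley, 2nd edition, 2003.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem{Hy} A. Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans. Neural Networks}, 10, 1999.
\bibitem{KZSS} F. Koehler, L. Zhou, D. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}, 2021.
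\bibitem{MVSS} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem{Sh} O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489, 2022.
\bibitem{Ts} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZSS} L. Zhou, D. Sutherland and N. Srebro. On uniform convergence and low-norm interpolation learning. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Proofs of Theorem \ref{th:gauss} and Theorem \ref{th:ica}}\label{app:A}

From now on $A=I$, so that $S=\{\theta:Z\theta=W\}$. The letter $z$ denotes a variable of law $\mu$. In the two-point lower bounds we write $Z=[g,G']$, where $g$ is the first column. In those arguments $\theta^*$ is a multiple of the first basis vector, and $G'$ is independent of $(g,W)$.

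\subsection{Proof of Theorem \ref{th:gauss}: the Gaussian case}

\subsubsection{Key lemma}

Put $\Phi_e(x)=f^{-1}(f(x)+e)$, $a_\rho(e)=\E[z\Phi_e(\rho z)]$ and $b_\rho(e)=\E[\Phi_e(\rho z)^2]$.

\begin{lem}
If $f$ is not linear, there is $\rho\in(0,1)$ for which the vectors $v_\rho(e)=(1,e,a_\rho(e),b_\rho(e))$, $e\in\R$, span $\R^4$.
\end{lem}
\begin{proof}
We have $|\Phi_e(x)-f^{-1}(e)|\le C|x|$. Hence $a_\rho$ is bounded and $b_\rho(e)\ge ce^2-C$. Letting $e\to\infty$, we see that a linear relation between the four coordinates can involve only $1$ and $a_\rho$.

If the lemma fails, then $a_\rho(e)=a_\rho(0)=\rho$ for all $e$ and all $\rho\in(0,1)$. This reads
\[
\int_0^\infty x\,\big(\Phi_e(x)-\Phi_e(-x)-2x\big)\exp\Big(-\frac{x^2}{2\rho^2}\Big)dx=0 .
\]
By uniqueness of Laplace transforms, $\Phi_e(x)-\Phi_e(-x)=2x$ for all $x,e$. Taking $e=f(u)-f(-x)$ gives $f(u+2x)-f(u)=f(x)-f(-x)$ for all $u,x$. The increments of $f$ are thus translation invariant, and $f$ is linear.
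\end{proof}

\subsubsection{End of the proof}

Choose $e_1,\ldots,e_4$ so that the $v_\rho(e_j)$ form a basis. Let $\nu$ be a symmetric compactly supported law with atoms at the points $\pm e_j$, a uniform component, and enough mass at $0$ for its $\psi_2$-norm to be less than $K_\varepsilon$. For $\rho'$ near $\rho$, solve
\[
\sum_jc_jv_{\rho'}(e_j)=\int(v_\rho-v_{\rho'})\,d\nu
\]
and put $\nu'=\nu+\sum_jc_j\delta_{e_j}$. The $c_j$ tend to zero as $\rho'\to\rho$, and $\int v_{\rho'}d\nu'=\int v_\rho d\nu$. So for $\rho'$ close enough, $\nu'$ is a centred probability law of $\psi_2$-norm at most $K_\varepsilon$, and $U_i=(g_i^2,g_iW_i,W_i^2)$ has the same mean in the two models.

If two values of $(g,W)$ have the same Gram matrix, they differ by an orthogonal matrix $O$. The systems $[Og,G']\theta=OW$ and $[g,O^\top G']\theta=W$ have the same solutions, and $O^\top G'$ has the law of $G'$. The law of $S$ is therefore the image of the law of $\sum_iU_i$ under a Markov kernel which is common to both models.

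In each model $(g_i,W_i)$ has an absolutely continuous component. So has $U_1+U_2$, because $M\mapsto M^\top M$ is a submersion from the invertible $2\times2$ matrices to the symmetric ones. By Theorem \ref{th:prok}, the total variation distance between the two laws of $\sum_iU_i$ converges to the distance between two centred non-degenerate Gaussian laws. Their covariances approach each other as $\rho'\to\rho$. We fix $\rho'\ne\rho$ so that the limit is less than $1/2$. \qed

\subsection{Proof of Theorem \ref{th:ica}: the non-Gaussian case}

Let $r=\sqrt{n/p}$, which we may take to be small, and $q=\lfloor(p-k)/2\rfloor$. Let $G_1,G_2$ be disjoint blocks of $q$ columns of $G$, and let $G_0$ consist of the first $n$ columns of $G_1$. The set $S$ determines $G_0^{-1}(Z,W)$, since this is the only system of $n$ equations for $S$ that has the identity in the position of $G_0$.

\subsubsection{Key lemma}

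\begin{lem}\label{lem:rough}
There is a matrix $B$, computed from $G_0^{-1}G_1$, such that $T=BG_0^{-1}$ has the following property on an event $\mathcal E$ determined by $G_1$, of probability at least $1-Ce^{-n}$. For some signed permutation $\Pi$, all singular values and all diagonal entries of $\Pi^\top T$ are $1+O(r)$. If $\mu$ is not symmetric, $\Pi$ is a permutation.
\end{lem}
\begin{proof}
Let $\phi$ be the characteristic function of $\mu$, which is entire. Near zero, $\psi(s)=\log\phi(s)+s^2/2$ is analytic, is $O(s^3)$, and is not identically zero. Its real part is even and its imaginary part is odd. Choose $\chi$ among $\pm\operatorname{Re}\psi,\pm\operatorname{Im}\psi$ with a positive leading Taylor coefficient. Fix $s_0\in(0,1/2]$ so small that, on $(0,2s_0]$, we have $|\log\phi(s)|\le s^2$ and $\omega(s)=\chi(s)/s^2$ is positive with positive derivative. If $\mu$ is not symmetric, fix $s_1>0$ with $\phi(s_1)\ne\phi(-s_1)$. Otherwise let $s_1=s_0$.

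Let $\mathbf z_1,\ldots,\mathbf z_q\in\R^n$ be the columns of $G_1$, and let $\mathcal E$ be the event
\[
\Big\|\frac{G_1G_1^\top}q-I\Big\|<C_1r,\qquad
\sup_{\|t\|_2\le2\max(s_0,s_1)}\Big|\frac1q\sum_je^{\mathrm i\langle t,\mathbf z_j\rangle}-\prod_l\phi(t_l)\Big|<C_1r .
\]
By symmetrisation and contraction, the supremum has expectation at most $C\sqrt{n/q}$. The bounded differences inequality and Theorem \ref{th:sv} give $\Prob(\mathcal E)\ge1-Ce^{-n}$ for a suitable $C_1$.

Call $B$ admissible if $V=BG_0^{-1}G_1$ satisfies
\[
\Big\|\frac{VV^\top}q-I\Big\|<C_1r,\qquad\Big|\frac1q\sum_je^{\mathrm isV_{ij}}-\phi(s)\Big|<C_1r\quad\text{for all } i\le n,\ s\in\{s_0,s_1\}.
\]
The admissible matrices form an open set, which contains $G_0$ on $\mathcal E$. Take the first admissible matrix in a fixed enumeration of the rational matrices, and $B=I$ if there is none.

On $\mathcal E$, the singular values of $T$ are $1+O(r)$. So are the norms of its rows and columns. Each row $t$ satisfies
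\begin{align}
\Big|\prod_l\phi(st_l)-\phi(s)\Big|\le2C_1r,\qquad s\in\{s_0,s_1\}. \label{cf}
\end{align}
Both $\sum_l\log\phi(s_0t_l)$ and $\log\phi(s_0)$ lie in the closed unit disc, on which the exponential is bi-Lipschitz. Hence $\sum_l\psi(s_0t_l)=\psi(s_0)+O(r)$, and
\[
s_0^2\,\omega(s_0)-Cr\le\sum_l\chi(s_0|t_l|)\le s_0^2\,\|t\|_2^2\,\omega(s_0\|t\|_\infty).
\]
By the choice of $s_0$, this forces $\|t\|_\infty\ge1-Cr$. Each row thus has an entry of modulus $1+O(r)$. These entries lie in different columns, because the columns have norm $1+O(r)$. Their positions and signs define $\Pi$.

If one of these signs is negative, the row is within $C\sqrt r$ of minus a basis vector. Then \eqref{cf} gives $|\phi(-s_1)-\phi(s_1)|\le C\sqrt r$. For small $r$, this is impossible when $\mu$ is not symmetric.
\end{proof}

\subsubsection{End of the proof}

Since $\mu$ is not Gaussian, $\phi'(s)+s\phi(s)\ne0$ for some $s$. Thus $\kappa=\E[zh_0(z)-h_0'(z)]\ne0$ for $h_0=\sin(s\,\cdot)$ or for $h_0=\cos(s\,\cdot)$. If $\mu$ is symmetric, it must be the sine. The function $h(x)=(h_0(x)-x\,\E h_0'(z))/\kappa$ has three bounded derivatives, is odd when $\mu$ is symmetric, and satisfies
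\[
\E h'(z)=0,\qquad\E[zh(z)]=1 .
\]
Define
\[
\hat T=\tfrac1q\,h(TG_2)\,(TG_2)^\top\,T .
\]
The pair $T(Z,W)$, which includes $TG_2$, is a function of $S$. So is $\hat T(Z,W)$.

Condition on $G_1$, in the event $\mathcal E$; outside $\mathcal E$ put $\Pi=I$. As $h$ commutes with $\Pi$, replacing $T$ by $\Pi^\top T$ replaces $\hat T$ by $\Pi^\top\hat T$. We may therefore assume $\Pi=I$. Write $t_i=(t_{il})_l$ for the rows of $T$. By Lemma \ref{lem:rough}, the squared off-diagonal entries of $T$ sum to $O(r)$ in each row and in each column.

For $\mathbf z\sim\mu^{\otimes n}$, set $N=\E[h(T\mathbf z)\mathbf z^\top]$ and $\gamma_i=\E h'(\langle t_i,\mathbf z\rangle)$. We have $\langle t_i,\mathbf z\rangle=t_{ii}z_i+\zeta_i$, where $\zeta_i$ is centred, independent of $z_i$, and of variance $O(r)$. Taylor's formula in $\zeta_i$ gives
\[
\gamma_i=O(r),\qquad N_{ii}=1+O(r).
\]
For $l\ne i$, Taylor's formula in $t_{il}z_l$ gives
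\[
N_{il}=t_{il}\,\E h'(\langle t_i,\mathbf z\rangle-t_{il}z_l)+O(t_{il}^2)=\gamma_it_{il}+O(t_{il}^2).
\]
So all absolute row and column sums of $N-I-\operatorname{diag}(\gamma)T$ are $O(r)$. By Schur's test, $\|N-I\|\le Cr$. The conditional mean of $\hat T$ is $NT^\top T$, which is therefore within $Cr$ of $I$ in operator norm.

Finally, $\hat Tx$ is the average of $q$ independent copies of $h(T\mathbf z)\langle\mathbf z,T^\top Tx\rangle$. By Cauchy--Schwarz, each coordinate of this vector has second moment at most $C\|x\|_2^2$. The total variance of $\hat Tx$ is thus at most $Cn\|x\|_2^2/q$, and \eqref{recon} follows. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:B}

\subsection{First part of the proof: the general lower bound and the linear case}\label{sec:basic}

We first show that $\Rsel\ge c\mathcal R^*$ for every link. With independent Gaussian errors of small fixed variance, the Kullback--Leibler divergence between the samples for $\beta$ and $\beta'$ is at most $Cn\|\beta-\beta'\|_2^2$. Assouad's lemma \cite{Ts}, applied to the cube $\{\pm c/\sqrt{\max(n,k)}\}^k$, gives the lower bound $c\min(1,k/n)$. With errors equal to $\pm c$, every $\theta\in S$ satisfies
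\[
\|Z\|\,\|\theta-\theta^*\|_2\ge\|W-Z\theta^*\|_2\ge c\sqrt n.
\]
As $\|Z\|\le C\sqrt p$ with probability at least $1/2$, this gives the lower bound $cn/p$.

In all upper bounds we may assume $k\le cn$ and $n\le cp$, since $\operatorname{err}\le1$. By Theorem \ref{th:sv}, with probability at least $1-Ce^{-cn}$,
\begin{align}
s_k(D)\ge\sqrt n/2,\qquad s_n(G)\ge\sqrt p/2,\qquad\|Z\|\le2\sqrt p. \label{good}
\end{align}
Events of probability $O(\mathcal R^*)$ can be discarded. We also use that, for every fixed $n\times n$ matrix $\Gamma$,
\begin{align}
\E\|D^\top\Gamma\varepsilon\|_2^2=\sum_{j\le k}\sum_{i\le n}\E\big[(D^\top\Gamma)_{ji}^2\,\varepsilon_i^2\big]\le Ck\|\Gamma\|_F^2. \label{score}
\end{align}
The equality holds because the errors are independent and centred given $D$. The inequality follows from Cauchy--Schwarz.

If $f$ is linear, rescale so that $f(u)=u$, and take the norm $\Omega(\beta,w)=(\|w\|_2^2+\|\beta\|_2^2/p)^{1/2}$. With $Q=(GG^\top)^{-1}$, its minimiser on $S$ satisfies
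\[
\hat\beta-\beta^*=(D^\top QD+I/p)^{-1}(D^\top Q\varepsilon-\beta^*/p),\qquad\|\hat w\|_2^2\le\varepsilon^\top Q\varepsilon+1/p .
\]
Under \eqref{good}, the inverse has norm at most $Cp/n$, and $\|Q\|\le4/p$. Applying \eqref{score} conditionally on $G$ gives the risk bound $C\mathcal R^*$. This proves (a) and (c) for linear links.

\subsection{Second part of the proof: an optimal selection rule}\label{sec:rule}

Let $f$ be non-linear and compatible with $\mu$. Then Theorem \ref{th:ica} applies, and $f(\Pi x)=\Pi f(x)$ for all $x$. Put $\tilde D=\hat TD$ and $\tilde W=\hat TW$. Let $F$ be a primitive of $f$, and let $\tilde\beta$ be the minimiser of least norm, over the unit ball, of the convex function
\[
\beta\mapsto\sum_iF((\tilde D\beta)_i)-\langle f(\tilde W),\tilde D\beta\rangle .
\]
Define $\sigma(S)$ as the orthogonal projection of $(\tilde\beta,0)$ on $S$.

By \eqref{recon}, $\E[\ind_{\mathcal E}\|\hat T-\Pi\|_F^2]\le Cn^2/p$. So $\|\hat T-\Pi\|_F^2\le n/8$ outside an event of probability $O(\mathcal R^*)$. By Mirsky's inequality, at least $n/2$ singular values of $\hat T$ are then at least $1/2$. Hence $\|\hat Tx\|_2\ge\|Px\|_2/2$ for all $x$, where $P$ is a projection of rank at least $n/2$ which is independent of $D$. By Theorem \ref{th:sv}, $s_k(\tilde D)\ge\sqrt n/4$ outside a further event of probability $Ce^{-cn}$.

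Since $f$ commutes with $\Pi$, we have $f(\tilde W)-f(\tilde D\beta^*)=\Pi\varepsilon+e$, where
\[
\|e\|_2\le C_f\big(\|(\hat T-\Pi)W\|_2+\|(\hat T-\Pi)D\beta^*\|_2\big).
\]
Let $\Delta=\tilde\beta-\beta^*$. Comparing the objective at $\tilde\beta$ and $\beta^*$ gives $\frac{c_f}2\|\tilde D\Delta\|_2^2\le\langle\Pi\varepsilon+e,\tilde D\Delta\rangle$. Therefore
\[
\|\Delta\|_2\le C\Big(\frac{\|D^\top\hat T^\top\Pi\varepsilon\|_2}n+\frac{\|e\|_2}{\sqrt n}\Big).
\]
Restricted to $\mathcal E$, the first term has second moment at most $Ck/n$, by \eqref{score} and the bound $\E[\ind_{\mathcal E}\|\hat T\|_F^2]\le Cn$. The second has second moment at most $Cn/p$, by \eqref{recon}. Finally, under \eqref{good},
\[
\|\sigma(S)-\theta^*\|_2\le\|\Delta\|_2+\dist(\theta^*,S)\le\|\Delta\|_2+C\|\varepsilon\|_2/\sqrt p .
\]
Thus $\sup_{\mathcal P}\E\operatorname{err}(\sigma(S))\le C\mathcal R^*$.

\subsection{Third part of the proof: from a selection rule to a penalty}

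Write $\theta=(x,y)$, where $y\in\R^n$ collects the coordinates that correspond to $G_0$. We identify the subspace $\{(x,b+Lx):x\in\R^{p-n}\}$ with the pair $(L,b)$, and let $\lambda$ be the standard Gaussian measure on these pairs. For $U\subset\R^p$, let $\mathcal H(U)$ be the set of these subspaces that meet $U$.

The map $\mathcal H$ commutes with unions. If $K$ is compact, the sets $\mathcal H(K^\delta)$ associated with its open $\delta$-neighbourhoods decrease to $\mathcal H(K)$. We may therefore pass from an open set to a compact subset, or from a compact set to a neighbourhood, while changing $\mathcal H$ by a set of arbitrarily small measure.

\begin{lem}\label{lem:sundial}
For every selection rule $\sigma$ and every $\eta>0$, there is a compact set $K\subset\R^p$ with the following property. For all $S$ outside a set of $\lambda$-measure $\eta$, the set $S\cap K$ is non-empty and lies within distance $\eta$ of $\sigma(S)$.
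\end{lem}
\begin{proof}
All approximations of sets are in $\lambda$-measure. A \emph{slice} is a set $\{x_0\}\times\mathcal Y$, with $x_0$ rational and $\mathcal Y$ a bounded open rational box.

\emph{Step 1.} Let $U$ be open, $I$ be a bounded interval, and $(i,j)$ be an entry of $L$. We claim that $\mathcal H(U)\cap\{L_{ij}\in I\}$ can be approximated by sets $\mathcal H(U')$ with $U'\subset U$ open. The set $\mathcal H(U)$ is the countable union of the sets $\{b+Lx_0\in\mathcal Y\}$, over the slices whose closure lies in $U$. So it suffices to approximate
\[
\mathcal B=\{b'\in\mathcal Y,\ L_{ij}\in I\},\qquad b'=b+Lx_0,
\]
for one such slice.

Apply Theorem \ref{th:falc} to $I\times[0,1]$. On almost every line of this family, choose measurably a point of the resulting Borel set $E$, by the Jankov--von Neumann theorem. The image of Lebesgue measure under this choice is inner regular. For any $\delta>0$, this gives a compact set $E'\subset E$ with the following property: the set $\mathcal W$ of lines meeting $E'$ is contained in $I\times[0,1]$ up to a null set, and omits at most $\delta$ of its area. Define
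\[
E_\tau=\tau\,(E'+\{0\}\times\mathbb Z),\qquad K_\tau=\{(x_0+t\mathbf e_j,y):\ (t,y_i)\in E_\tau,\ y\in\overline{\mathcal Y}\},
\]
where $\mathbf e_j$ is the $j$-th basis vector. On $E_\tau$ we have $t=O(\tau)$, so the compact set $K_\tau$ lies in $U$ for small $\tau$. For the same reason, a given subspace with $b'\notin\partial\mathcal Y$ meets $K_\tau$, for small $\tau$, exactly when
\[
b'\in\mathcal Y\qquad\text{and}\qquad(L_{ij},b_i'/\tau)\in\mathcal W+\{0\}\times\mathbb Z .
\]
The pair $(L_{ij},b_i')$ has a bounded density under $\lambda$, and $\mathcal Y$ is bounded. Hence $\limsup_{\tau\to0}\lambda(\mathcal H(K_\tau)\triangle\mathcal B)$ is at most $\delta$ times a constant that depends only on the slice. This proves the claim.

\emph{Step 2.} Apply Step 1 to each entry of $L$ in turn, each time inside the open set just obtained. It follows that $\mathcal H(U)\cap\{L\in\mathcal I\}$ can be approximated in the same way for every bounded box $\mathcal I$.

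Now let $\mathcal B$ be any Borel set of subspaces meeting a slice $\{x_0\}\times\mathcal Y$. In the coordinates $(L,b+Lx_0)$, it is approximated by finite unions of boxes $\mathcal I\times\mathcal Y'$, with $\mathcal Y'\subset\mathcal Y$ closed. For each box, take for $U$ a thin neighbourhood of $\{x_0\}\times\mathcal Y'$. We conclude that $\mathcal B$ is approximated by sets $\mathcal H(K)$, with $K$ compact and contained in any prescribed neighbourhood of the slice.

\emph{Step 3.} Enumerate the slices of diameter at most $\eta/3$. Assign each $S$ to the first of them that it meets at a point within $\eta/3$ of $\sigma(S)$. This gives a Borel partition $(\mathcal B_m)$. Choose $M$ with $\lambda(\bigcup_{m>M}\mathcal B_m)\le\eta/2$. For $m\le M$, Step 2 gives a compact set $K_m$, within $\eta/3$ of the $m$-th slice, with $\lambda(\mathcal H(K_m)\triangle\mathcal B_m)\le\eta/(2M)$. Outside a set of measure $\eta$, each $S$ meets the set $K_m$ of its own class and no other. Take $K=\bigcup_{m\le M}K_m$.
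\end{proof}

The law of $S$ need not be absolutely continuous, and we need a bound that is uniform over $\mathcal P$. Let $\Xi=[D,W]$, and consider the compact set
\[
\mathcal D=\{\Xi:\ \|\Xi\|_F\le n,\ s_k(D)\ge\sqrt n/2,\ \dist(W,\operatorname{Im}D)\ge1\}.
\]
Its elements have rank $k+1$. The conditional law $\lambda_\Xi$ of $S$ given $\Xi$ is the same for all models in $\mathcal P$.

For $\Xi\in\mathcal D$, the law $\lambda_\Xi$ is absolutely continuous. Indeed, $G_0^{-1}\Xi$ has a density, and given $G_0$, so has the product of $G_0^{-1}$ with the remaining columns of $G$. Moreover, $\lambda_\Xi$ is continuous in total variation. If $\Xi'\to\Xi$, then $\Xi'=\Gamma\Xi$ with $\Gamma=I+(\Xi'-\Xi)\Xi^\dagger\to I$. Replacing $\Xi$ by $\Gamma\Xi$ has the same effect on $S$ as replacing $G$ by $\Gamma^{-1}G$. Since $G$ has a density, the law of $\Gamma^{-1}G$ converges to that of $G$ in total variation.

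The densities $d\lambda_\Xi/d\lambda$, $\Xi\in\mathcal D$, thus form a compact subset of $L^1(\lambda)$, and are uniformly integrable. Apply Lemma \ref{lem:sundial} to the rule of Section \ref{sec:rule}, with $\eta\le1/n$ so small that the exceptional set has $\lambda_\Xi$-measure at most $1/n$ for every $\Xi\in\mathcal D$. Let $K_0=\{(\beta,0):\|\beta\|_2\le2\sqrt n\}$ and $\tau=2/\sqrt p$, and define the $1$-Lipschitz penalty
\[
\Omega(\theta)=\min\{\dist(\theta,K_0),\ \tau+\dist(\theta,K)\}.
\]

Outside an event of probability $O(\mathcal R^*)$, we have \eqref{good} and $\|\Xi\|_F\le n$, the latter by Markov's inequality. There are then two cases.
\begin{itemize}
\item If $\dist(W,\operatorname{Im}D)<1$, then $S$ passes at distance less than $\tau$ from $(D^\dagger W,0)\in K_0$. Every minimiser of $\Omega$ on $S$ is then within $\tau$ of $K_0$.
\item Otherwise $\Xi\in\mathcal D$. Outside the exceptional set, $S$ meets $K$, so $\min_S\Omega\le\tau$. Every minimiser is then within $1/n$ of $\sigma(S)$ or within $\tau$ of $K_0$.
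\end{itemize}
It remains to treat a point $\theta\in S$ within $\tau$ of some $(\beta,0)$. Then $\|W-D\beta\|_2\le\tau\|Z\|\le4$, so $\|f(D\beta)-f(D\beta^*)-\varepsilon\|_2\le C$. Take the inner product with $D\Delta$, where $\Delta=\beta-\beta^*$. This gives
\[
c_f\|D\Delta\|_2^2\le\|D^\top\varepsilon\|_2\|\Delta\|_2+C\|D\Delta\|_2,
\]
and hence $\|\theta-\theta^*\|_2\le\tau+C(\|D^\top\varepsilon\|_2/n+1/\sqrt n)$. By \eqref{score}, this bound has second moment at most $C\mathcal R^*$. Part (a) is proved.

\subsection{Fourth part of the proof: incompatible links}

For Gaussian $\mu$, part (b) follows from Theorem \ref{th:gauss} and Le Cam's two-point bound \cite{Ts} when $n\ge n_0$. For $n<n_0$ it follows from Section \ref{sec:basic}.

In the remaining cases, $\mu$ is symmetric and $f$ is not odd. Multiply the equations of $S$ by independent uniform signs $\xi_i$. This leaves $S$ unchanged. The signed matrix $G'$ has its original law and is independent of $(\xi,g,W)$. So the law of $S$ is the image of the law of $(\xi_ig_i,\xi_iW_i)_{i\le n}$ under a fixed Markov kernel.

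Choose $w>0$ such that $u=f(w)$ and $v=f(-w)$ satisfy $u+v\ne0$. In the first model, given $g_i=t$, let $W_i$ equal $w$ with probability $\delta w/u$, equal $-w$ with probability $\delta w/|v|$, and equal $0$ otherwise. This model has $\theta^*=0$. For $\rho>0$, define
\[
\alpha(t)=\frac{uf(\rho t)+vf(-\rho t)}{u^2-v^2},\qquad\text{so that}\qquad u\,\alpha(t)-v\,\alpha(-t)=f(\rho t).
\]
In the second model, for $|t|\le b$, add $\alpha(t)$, $-\alpha(-t)$ and $\alpha(-t)-\alpha(t)$ to the probabilities of $w$, $-w$ and $0$. For $|t|>b$, put $W_i=\rho t$. This model satisfies $\E[f(W_i)\mid g_i]=f(\rho g_i)$.

The added masses change sign under $(t,W_i)\mapsto(-t,-W_i)$. The two laws of $(\xi_ig_i,\xi_iW_i)$ therefore coincide on $\{|g_i|\le b\}$. The laws of $S$ are thus at total variation distance at most $n\,\Prob(|z|>b)$. This is at most $1/2$ for $b=C\sqrt{\log n}$, and for $b=C$ if $\mu$ has bounded support.

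Fix $\delta$ small, and then take $\rho=c/b$ with $c$ small. Since $|\alpha(t)|+|f(\rho t)|\le C\rho b$ for $|t|\le b$, both models are well defined and their errors have $\psi_2$-norm at most $K_\varepsilon$. Le Cam's bound gives $\Rsel\ge c/b^2$.

Finally, suppose that $|f(w)+f(-w)|\ge cw$ for all $w\ge w_0>0$. Use the same construction with $b=\infty$, replacing $w$ by the even function $w(t)=w_0+\sqrt\rho\,|t|$. Then $|\alpha(t)|\le C\rho|t|/w(t)\le C\sqrt\rho$, and $|\varepsilon_i|\le C(w_0\ind_{W_i\ne0}+\sqrt\rho\,|g_i|)$. Small constants $\delta$ and $\rho$ now give two models in $\mathcal P$ with the same law of $S$. Part (b) is proved.

\subsection{Fifth part of the proof: two models with the same residuals}

Let $f$ be non-linear and $a=1/2$. We construct two models whose parameters lie on either side of $a$. They will have the same law of the residual $W_i-ag_i$, and the same conditional mean of $g_i$ given this residual.

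\begin{lem}\label{lem:onto}
There are non-zero numbers $y_1,\ldots,y_6$, with $y_{j+3}=-y_j$ for $j\le3$, with the following property. Let $u(t)\in\R^6$ have coordinates $u_j(t)=f(at+y_j)-f(at)$. Then the map
\[
\alpha\mapsto(\E\alpha(z),\ \E[z\alpha(z)])\in\R^{12},
\]
defined on the bounded measurable functions $\alpha:\R\to\R^6$ with $\alpha(t)\perp u(t)$ for all $t$, is onto.
\end{lem}
\begin{proof}
The function $f'$ is bounded and not constant. The support of its distributional Fourier transform therefore contains some $\xi\ne0$. Since $\mu$ has a density, its support contains $t_1,t_2,t_3$ for which the points $e^{\mathrm i\xi at_m}$ are distinct.

Suppose that $\sum_mc_m(f(at_m+y)-f(at_m))=0$ for all $y$, with real $c_m$. Letting $y\to\infty$ gives $\sum_mc_m=0$. Differentiating and taking Fourier transforms gives $\sum_mc_me^{\mathrm i\xi at_m}=0$. Three distinct points of a circle are affinely independent, so all the $c_m$ vanish. We can thus choose non-zero $y_1,y_2,y_3$ so that $u(t_1),u(t_2),u(t_3)$ are linearly independent.

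If the map were not onto, some $(v_0,v_1)\ne0$ would satisfy $\E\langle v_0+zv_1,\alpha(z)\rangle=0$ for every admissible $\alpha$. Take for $\alpha(t)$ the projection of $(v_0+tv_1)/(1+|t|)$ on $u(t)^\perp$. Then $v_0+tv_1\in\R u(t)$ for $\mu$-almost every $t$. As $v_0+tv_1$ vanishes for at most one $t$, we get $u(t)\in\operatorname{span}(v_0,v_1)$ almost everywhere. By continuity this holds on the support of $\mu$, which is a contradiction.
\end{proof}

\begin{lem}\label{lem:twins}
There are $\eta\in(0,1/2)$, a real function $y$ on a space of marks, and two laws $Q_+,Q_-$ of a pair $(z,J)$, where $z\sim\mu$ and $J$ is a mark, such that:
\begin{enumerate}
\item[(i)] under $Q_\pm$, the variable $f(az+y(J))-f((a\pm\eta)z)$ is centred given $z$ and has $\psi_2$-norm at most $K_\varepsilon$;
\item[(ii)] the law of $J$ and the function $\E[z\mid J]$ are the same under $Q_+$ and $Q_-$;
\item[(iii)] $\operatorname{Var}(z\mid J)\ge c$ and $\E[z^4\mid J]\le C$ under both laws.
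\end{enumerate}
\end{lem}
\begin{proof}
For $s=\pm$, let $m_s(t)=f((a+s\eta)t)-f(at)$, so that $|m_s(t)|\le C\eta|t|$. Let $\mathcal T=\{v:|v|>\eta^{-1/2}\}$. The marks are $0,\ldots,6$ and the \emph{tail marks} $(s,v)\in\{+,-\}\times\mathcal T$. The tail marks are needed only if $\mu$ has unbounded support. Put $y(0)=0$ and $y(j)=y_j$, and define $y(s,v)$ by
\[
f(av+y(s,v))-f(av)=2m_s(v).
\]
Then $|y(s,v)|\le C\eta|v|$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $t$.

\emph{Tail marks.} The bounded function $\kappa(t)=(\operatorname{sign}t-\E\operatorname{sign}z)/\E|z|$ satisfies $\E\kappa(z)=0$ and $\E[z\kappa(z)]=1$. Let $w(v)=M(1+v^4)$, with $M$ so large that $w(v)\ge|1+v\kappa(t)|$ for all $v,t$. Under $Q_s$, given $z=t$, give the marks $(s',dv)$ the non-negative mass
\[
w(v)\mu(dv)+\tfrac12\ind_{s'=s}\Big(\ind_{\mathcal T}(t)\,\delta_t(dv)-(1+v\kappa(t))\,\mu(dv)\Big).
\]
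Integrating in $t$, these marks have marginal $w(v)\mu(dv)$ under both laws. The conditional law of $z$ given such a mark is
\[
\mu+\frac{\ind_{s'=s}}{2w(v)}\big(\delta_v-(1+v\kappa)\mu\big).
\]
It has mean zero, dominates $\mu/2$, and has a bounded fourth moment. So (ii) and (iii) hold for the tail marks.

Given $z=t$, the tail marks have total mass $\frac12\ind_{\mathcal T}(t)+o(1)$. Their contribution to the conditional mean of $f(at+y(J))-f(at)$ is $m_s(t)\ind_{\mathcal T}(t)+o(1)$. Since $|m_s|\le C\sqrt\eta$ outside $\mathcal T$, we can write this contribution as $m_s(t)-e_s(t)$, with $e_s=o(1)$.

\emph{Other marks.} Let $\pi_j(t)=\delta/|u_j(t)|$, which lies between $c\delta$ and $C\delta$. Three of the $u_j(t)$ are positive and three are negative, so $\langle\pi(t),u(t)\rangle=0$. Start from $e_s(t)u(t)/\|u(t)\|_2^2$, and correct its two moments with a fixed linear right inverse of the map in Lemma \ref{lem:onto}. This yields a function $\alpha_s=o(1)$ with
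\[
\langle\alpha_s(t),u(t)\rangle=e_s(t),\qquad\E\alpha_s(z)=\E[z\alpha_s(z)]=0 .
\]
Give the mark $j\in\{1,\ldots,6\}$ the probability $\pi_j(t)+\alpha_{s,j}(t)$, and give the rest to the mark $0$. If $\delta$ is small, and then $\eta$ is small, these seven probabilities are bounded below, which gives (iii). Property (ii) holds for $j\ge1$ by the choice of $\alpha_s$, and for the mark $0$ by subtraction. The conditional mean of $f(at+y(J))-f(at)$ is now exactly $m_s(t)$.

Finally, the variable in (i) is at most $C_f(|y(J)|+\eta|z|)$ in absolute value. For each fixed $K>0$,
\[
\E e^{y(J)^2/K^2}\le1+C\delta\max_je^{y_j^2/K^2}+o(1).
\]
Choosing first $\delta$ and then $\eta$ small enough gives the bound on the $\psi_2$-norm.
\end{proof}

\subsection{Final step of the proof: convex penalties}

Draw the pairs $(g_i,J_i)$ independently from $Q_\pm$, and set $W=ag+\mathbf y$ with $\mathbf y=(y(J_i))_{i\le n}$. By (i), this defines two models in $\mathcal P$, with first coordinates $\theta^*_1=a\pm\eta$. Let $\Omega$ be a convex penalty. Since $G'$ has rank $n$, the function
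\[
\Lambda(x,b)=\min\{\Omega(x,w):\ G'w=b\}
\]
is finite and convex on $\R\times\R^n$. The first coordinates of the minimisers of $\Omega$ on $S$ are the minimisers of $\Psi(x)=\Lambda(x,\mathbf y-(x-a)g)$.

Let $(\gamma,v)$ be the subgradient of least norm of $\Lambda$ at $(a,\mathbf y)$. It is a function of $\mathcal F=(J_1,\ldots,J_n,G')$, and
\[
\Psi(x)\ge\Psi(a)+(x-a)(\gamma-\langle v,g\rangle).
\]
If $\langle v,g\rangle\le\gamma$, some minimiser has $x\le a$, and its error under $Q_+$ is at least $\eta^2$. If $\langle v,g\rangle\ge\gamma$, some minimiser has $x\ge a$, and its error under $Q_-$ is at least $\eta^2$.

By (ii), the law of $\mathcal F$ and the function $m=\E[\langle v,g\rangle\mid\mathcal F]$ are the same in both models. Given $\mathcal F$, the variable $V=\langle v,g\rangle-m$ is a sum of independent centred terms, and (iii) gives $\E V^4\le C(\E V^2)^2$. If $v\ne0$, H\"older's inequality yields, conditionally on $\mathcal F$,
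\[
\frac{(\E V^2)^{3/2}}{(\E V^4)^{1/2}}\le\E|V|=2\,\E V_+\le2\sqrt{\E V^2\ \Prob(V>0)},
\]
and the same holds for $-V$. So each of the events $\{V\ge0\}$ and $\{V\le0\}$ has conditional probability at least $c$ in both models. This is also true when $v=0$.

The risk is therefore at least $c\eta^2\,\Prob(m\le\gamma)$ under $Q_+$, and at least $c\eta^2\,\Prob(m>\gamma)$ under $Q_-$. These two probabilities sum to one. Hence $\Rcvx\ge c\eta^2/2$, which completes the proof of Theorem \ref{th:main}. \qed

\section{Classical results used in the proofs}

\begin{theo}[{\cite[Theorems 4.6.1 and 6.2.1]{Ve}}]\label{th:sv}
Let $M$ be an $N\times m$ matrix with independent entries of law $\mu$, and let $P$ be a fixed orthogonal projection of rank $d\ge1$ in $\R^N$. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
\[
\Big\|\frac{M^\top PM}d-I\Big\|\le C\max(\delta,\delta^2),\qquad\delta=\frac{\sqrt m+t}{\sqrt d}.
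\]
\end{theo}
The first reference is the case $P=I$. For general $P$, apply the second, which is the Hanson--Wright inequality, to $\|PMx\|_2^2$ for $x$ in a $1/4$-net of the unit sphere.

\begin{theo}[Prokhorov's theorem; see \cite{BC} for the multivariate form]\label{th:prok}
Let $U_1,U_2,\ldots$ be i.i.d. square integrable vectors in $\R^d$ with covariance $\Sigma$. Suppose that the law of some partial sum has a non-zero absolutely continuous component. Then $\Sigma$ is invertible, and the law of $n^{-1/2}\sum_{i\le n}(U_i-\E U_i)$ converges to $N(0,\Sigma)$ in total variation.
\end{theo}

\begin{theo}[{Prescribed projections in the plane, \cite{Da,Fa1}, \cite[Section 6.3]{Fa2}}]\label{th:falc}
Identify $(l,b)\in\R^2$ with the line $\{(t,b+lt):t\in\R\}$. For every Borel set $\mathcal W\subset\R^2$, there is a Borel set $E\subset\R^2$ such that, for almost every $(l,b)$, the line $(l,b)$ meets $E$ if and only if $(l,b)\in\mathcal W$.
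\end{theo}

\end{document}
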